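# The Exact Price of Wrong Comparisons in Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pairwise comparisons allow a linear model to be learned from a number of labels that does not grow with the dimension. If a fraction $\nu$ of the comparisons is wrong in an arbitrary way, the known guarantees stop improving at an error of order $\nu^2$. We ask how much of the signal is really lost. For Gaussian features and few labels, the answer is a fraction $\sin^2(\pi\nu)$, for every $\nu\le 1/2$. We give an interactive algorithm that comes within $O(1/n+\delta)$ of this value using $n$ labels and $O((d+\log\frac1\delta)\log\frac1\delta)$ comparisons, without knowing $\nu$. The usual strategy, which takes the direction from comparisons and the scale from labels, cannot reach it. We also obtain the exact asymptotic minimax risk at every ratio of labels to dimension.**

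***Index Terms*—pairwise comparisons, regression, agnostic noise, sharp minimax risk**

## I. Introduction

An annotator who compares two samples is often answering a slightly different question from the one we care about. Xu, Balakrishnan, Singh and Dubrawski [15] give an example: the target is a person's biological age, while crowd workers compare apparent ages. Repeating a query does not remove such errors. Their model therefore assumes only that a random pair is compared wrongly with probability at most $\nu$.

Their algorithm learns the direction of the weight vector from $m$ comparisons, and then fits its length from $n$ labels. For log-concave features, its mean squared error (MSE) is $1/n+\exp(-m/d)+\nu^2$, up to constants and log factors. The first two terms shrink as the budgets grow, so the last one decides how useful an annotator is. Because its constant is unspecified, the bound says nothing about an annotator who is wrong on a quarter of the pairs.

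We ask for the exact fraction of the signal variance that such an annotator lets us recover. With Gaussian features, an annotator who ranks by a wrong linear function at angle $\pi\nu$ has error rate $\nu$ and hides a fraction $\sin^2(\pi\nu)$ of the variance. An inconsistent annotator looks more harmful. The linear ranking that best fits the answers can be at angle nearly $2\pi\nu$ from the truth, which is useless at $\nu=1/4$. We show that a few labels remove all of this extra harm. At $\nu=1/4$, half of the variance can always be recovered. Our contributions are as follows.

- We give an algorithm with MSE at most $\|w^*\|^2\sin^2(\pi\nu)+O(1/n+\delta)$. It uses $O((d+\log\frac1\delta)\log\frac1\delta)$ comparisons to build a subspace of *constant* dimension, and runs least squares in that subspace.
- We prove a matching lower bound on the leading term. We also show that, for $\nu\le1/4$, every method that takes a single direction from the comparisons loses a factor of at least $4/3$.
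- We determine the limiting minimax risk when $n$ is proportional to $d$. The comparisons have the same effect as multiplying the radius of the parameter set by $\sin(\pi\nu)$.

## II. Related work

The model and the $O(\nu^2)$ bound come from [15] and its journal version [16]. They cover all isotropic log-concave features, while we treat only the Gaussian case. Their lower bounds for linear regression do not involve $\nu$. Combining much unreliable data with a little trusted data is also the theme of semi-verified learning [2]. An exact limiting error in a different adversarial query model is studied in [10].

A comparison is a noisy halfspace label for the difference of two samples. Localization finds a halfspace whose error is within a constant factor of the best [1], [6], and the factor can be brought close to one [3], [17]. Our initialization is a version of Gaussian localization [6]. However, even the best-fitting halfspace does not reach $\sin^2(\pi\nu)$. Moreover, in general agnostic active learning, an excess classification error of $\delta$ costs order $\nu^2/\delta^2$ queries [12]. Our dependence on $1/\delta$ is polylogarithmic.

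The closest techniques reduce the dimension of agnostic halfspace learning. The methods of [4], [14] find a subspace of dimension $\mathrm{poly}(1/\delta)$ that contains a $\delta$-optimal halfspace, with dimension $O(\delta^{-2.5})$ in [14]. In [5], such a subspace is found by using $\mathrm{poly}(d/\delta)$ queries to estimate gradients of the smoothed labels. We borrow that idea. We also borrow the idea of improving a current halfspace with a correlated orthogonal direction, used for example in [7], [17]. Our main work is to show that one cheap gradient estimate closes a constant fraction of the gap to $\sin^2(\pi\nu)$, and that a constant number of them closes all of it. The proof uses Föllmer's drift [11], [13]. Eldan [9] applied related stochastic calculus to Gaussian halfspaces.

## III. Problem Statement

Samples are drawn from $\mathcal N(0,I_d)$ with $d\ge2$. A label is $Y=w^*\cdot X+\varepsilon$, where $\varepsilon$ is independent noise with mean zero and variance $\sigma^2$. Labels are taken at random samples unless we say otherwise. Write $r=\|w^*\|>0$ and $v^*=w^*/r$.

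Given a pair $(x,x')$, the comparison oracle returns $Z\in\{-1,+1\}$. The law of $Z$ may depend arbitrarily on the pair, and answers are independent given the pairs. For a unit vector $c$ and independent samples $X,X'$, let
$$\mathrm{err}(c)=\Pr\big(Z\ne\mathrm{sign}(c\cdot(X-X'))\big).$$
We assume only that $\mathrm{err}(v^*)\le\nu\le1/2$. Two linear rankings at angle $\theta$ disagree with probability $\theta/\pi$.

To *query a point* $g\in\mathbb R^d$, we draw $H\sim\mathcal N(0,I_d)$ and form the pair $\big(\frac{H+g}{\sqrt2},\frac{H-g}{\sqrt2}\big)$. We present it in random order, and negate the answer if the order was swapped. Let $f(g)$ be the probability that the result is $-1$. Then $f(-g)=1-f(g)$, and a query at a standard Gaussian point $g$ disagrees with $\mathrm{sign}(c\cdot g)$ with probability $\mathrm{err}(c)$.

As in [15], the pool of unlabeled samples is unlimited. Each of our query distributions has a bounded density with respect to $\mathcal N(0,I_d)$, so the pairs can be drawn from the pool by rejection sampling.

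The MSE of an estimator is $\mathbb E[((\widehat w-w^*)\cdot X)^2]=\mathbb E\|\widehat w-w^*\|^2$. For Gaussian label noise and a radius $R$, the minimax risk with $m$ comparisons and $n$ labels is
$$\mathcal M(m,n)=\inf_{\widehat w}\ \sup\ \mathbb E\|\widehat w-w^*\|^2.\tag{1}$$
The supremum runs over $0<\|w^*\|\le R$ and over all oracles with $\mathrm{err}(v^*)\le\nu$.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and we set $0/0=0$. The letter $C$ denotes an absolute constant that may change from line to line.

## IV. Algorithm & Analysis

Fix an integer $J\ge1$ and let $\delta=2^{-J}$. Algorithm 1 starts from a rough direction, found by Algorithm 2. It then alternates between the two kinds of feedback for $K$ rounds, where $K$ is an absolute constant. Labels select the best direction in the current subspace. Algorithm 3 then looks for a region where the oracle disagrees with that direction, and returns an estimated gradient of the disagreement rate there.

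---
**Algorithm 1** Subspace Regression with Comparisons

**Input:** label budget $n$, precision $J$.

1. Let $\bar c=\text{Localize}(J)$ and $V_0=\mathrm{span}(\bar c)$.
2. For $k=0,\dots,K$:
   - Let $\widehat w_k$ be the least squares fit in $V_k$ to $\lfloor n/(K+1)\rfloor$ fresh labels.
   - If $k<K$, take a unit vector $c_k\in V_k$ parallel to $\widehat w_k$. Let $V_{k+1}$ be the span of $V_k$, $\text{Scan}(c_k)$ and $\text{Scan}(-c_k)$.

**Output:** $\widehat w=\widehat w_K$.

---
**Algorithm 2** Localize

1. Query $C(d+J)$ standard Gaussian points $g$. Let $q_0$ be the average of $Zg$, normalized to unit length.
2. For $i=0,\dots,J-1$:
   - Query $C(d+J)$ points $2^{-i}\xi q_i+y$, with $\xi\sim\mathcal N(0,1)$ and $y$ standard Gaussian in $q_i^\perp$. Let $\widehat g_i$ be the average of $Zy$.
   - Let $q_{i+1}$ be $q_i+2^{-i}\sqrt{\pi/2}\,\widehat g_i$, normalized to unit length.

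**Output:** $q_J$.

---

Let $T$ be the absolute value of a standard normal variable. Cut $(0,\infty)$ into $2^J$ consecutive *cells*, each of probability $\delta$ under $T$, numbered from the left. For $j=1,\dots,J$, *band* $j$ consists of the cells with numbers in $(2^{J-j},2^{J-j+1}]$. It has probability $2^{-j}$, and the bands cover every cell except the first.

---
**Algorithm 3** Scan

**Input:** a unit vector $c$.

1. For $j=1,\dots,J$:
   - Pick a uniformly random cell of band $j$. Pick $s\in(0,1)$ with density $\frac14(1-s)^{-3/4}$, and pick $x\sim\mathcal N(0,sI)$ in $c^\perp$.
   - A *probe* is a query at $tc+x+\sqrt{1-s}\,G$. Here $t$ is a fresh draw of $T$ conditioned on the chosen cell, and $G$ is a fresh standard Gaussian in $c^\perp$.
   - Probe until an answer is $-1$ or $J$ probes have been made. Let $L$ be the number made.
   - With probability $1/(2L)$, *accept*: make $N=J(d+J)$ new probes and return $z=\frac1N\sum_{i:Z_i=-1}G_i$.
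2. If no band was accepted, return $z=0$.

---

**Theorem 1.** *There are absolute constants $C,K,n_0$ such that the following holds for all $J\ge1$, $n\ge n_0$ and $\nu\in[0,1/2]$. Algorithm 1 makes at most $CJ(d+J)$ comparisons, and*
$$\mathbb E\|\widehat w-w^*\|^2\le r^2\sin^2(\pi\nu)+C\left(\frac{\sigma^2+r^2\nu^2}{n}+r^2\,2^{-J}\right).$$

**Remarks.** (1) The algorithm does not know $\nu$, $r$ or $\sigma$. Apart from producing the query pairs, it takes $O((m+n)d)$ arithmetic operations.

(2) With a budget of $m\ge Cd$ comparisons, the last term is $r^2\exp(-\min\{m/d,\sqrt m\}/C)$. In particular, $O(d\log n)$ comparisons make it $r^2/n$ whenever $d\ge\log n$.

(3) For $\nu=0.1$, $0.25$ and $0.4$, the recovered fractions $\cos^2(\pi\nu)$ are about $90\%$, $50\%$ and $10\%$. Every annotator who beats random guessing is useful.

*Proof Sketch.* Suppose the current direction $c$ makes an angle $\theta>\pi\nu$ with $v^*$. Then the oracle agrees with $v^*$ more often than $c$ does. Its disagreements with $c$ must therefore depend on the part of $v^*$ orthogonal to $c$. We measure this dependence by a weighted Fisher information, which Scan converts into correlation with $v^*$. Up to an error $O(\delta)$, one round lowers $\sin^2\theta$ in expectation by at least a constant multiple of
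$$\sin^2\theta-\sin^2(\pi\nu)+\tfrac1{24}\cos^2\theta\ \mathrm{err}(c)^2 .$$
The first two terms alone would give geometric convergence. The third gives more. Localization ensures that every direction far from $\bar c$ has a large error, so the third term is at least proportional to the progress already made. Thus progress does not slow down near $\sin^2(\pi\nu)$, and a constant number of rounds suffices. The Appendix contains the full proof. □

## V. Lower Bounds

We first consider the three terms of Theorem 1.

**Theorem 2.** *(a) Let $n\le d-1$. Every estimator has worst-case MSE at least*
$$R^2\sin^2(\pi\nu)\Big(1-\frac n{d-1}\Big),$$
*even with unlimited comparisons and noiseless labels at adaptively chosen points.*

*(b) For $\sigma>0$ and every $\nu$, including $\nu=0$,*
$$\mathcal M(m,n)\ge\frac1C\left(\min\Big\{R^2,\frac{\sigma^2}n\Big\}+R^2\,4^{-m/d}\Big(1+\frac{R^2}{\sigma^2}\Big)^{-n/d}\right).$$

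Part (a) shows that the leading term is exact when $n\ll d$. Part (b) shows that a term $\sigma^2/n$ and a term exponential in $m/d$ are present even with a perfect oracle.

The next result explains why we use a subspace. It applies in particular to the algorithm of [15].

**Theorem 3.** *Let $d\ge3$ and $\nu\le1/4$. Suppose an estimator outputs a multiple of a direction computed from comparisons alone. For any numbers of comparisons and labels, its worst-case MSE is at least $\frac43R^2\sin^2(\pi\nu)$.*

Minimizing $\mathrm{err}$ can be worse still. Let the oracle follow a wrong direction $c$ with probability $(1+\gamma)/2$, and $v^*$ otherwise, for a small $\gamma>0$. By the triangle inequality, $c$ is the unique minimizer of $\mathrm{err}$. Its angle to $v^*$ can be $2\pi\nu/(1+\gamma)$.

Finally, we allow the number of labels to be comparable to the dimension.

**Theorem 4.** *Fix $R,\sigma>0$ and $\nu\in(0,1/2]$. Let $n,d\to\infty$ with $n/d\to\rho\in[0,\infty)$ and $m/d\to\infty$. Then $\mathcal M(m,n)$ converges to the positive solution $\mathcal R$ of*
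$$\frac1{\mathcal R}=\frac1{R^2\sin^2(\pi\nu)}+\frac{\rho}{\sigma^2+\mathcal R}.$$

Without comparisons, the limit solves the same equation with $R^2$ in place of $R^2\sin^2(\pi\nu)$ [8]. All three theorems are proved in the Appendix.

## VI. Discussion and Conclusion

For Gaussian features, the asymptotically worst annotator with a given error rate is one who consistently uses the wrong linear function. The extra damage done by other patterns of error can be undone by estimating a constant number of additional coefficients from labels.

Our results are theoretical. The constants $C$ and $K$ given by the proof are very large, and we have not run experiments. The algorithm is fast when pairs can be constructed, but rejection sampling may need a pool exponential in $d$. It would be useful to know what can be achieved in polynomial time from a pool of polynomial size.

The formula $\sin^2(\pi\nu)$ uses rotation invariance, which makes disagreement proportional to angle. We leave open the exact value for other log-concave distributions.

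## Appendix

### A. Proof of Theorem 1

We use three lemmas. The first gives the guarantee of Localize.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta$, every unit vector $c$ satisfies $\angle(\bar c,c)\le C_0(\mathrm{err}(c)+\delta)$.*

*Proof.* Each one-dimensional projection of $Zg$ or $Zy$ has the absolute value of a Gaussian with variance at most one, so it is sub-Gaussian. Take a union bound over a net of size $5^d$ and over the $J+1$ averages. With probability at least $1-\delta$, every average is within $0.01$ of its conditional mean. We work on this event. The means have norm at most $\sqrt{2/\pi}$, so $\angle(q_i,q_{i+1})\le2\cdot2^{-i}$.

Fix $c$ and put $\eta=\mathrm{err}(c)$. The claim is trivial if $\eta>10^{-4}$, so assume otherwise. Call $i$ *good* if $c$ is a positive multiple of $q_i+x$ with $x\perp q_i$ and $\|x\|\le2^{-i}/2$.

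By Cauchy–Schwarz, changing the answers on an event of probability at most $10^{-4}$ moves a mean by at most $0.02$. Since $\mathbb E[\mathrm{sign}(c\cdot g)g]=\sqrt{2/\pi}\,c$, the first average multiplied by $\sqrt{\pi/2}$ is within $0.04$ of $c$. Hence $0$ is good.

Suppose $i<J$ is good and $2^i\eta\le10^{-4}$. The query distribution has density at most $2^i$ with respect to $\mathcal N(0,I_d)$, so an answer disagrees with $c$ with probability at most $10^{-4}$. Thus $\sqrt{\pi/2}\,\widehat g_i$ is within $0.04$ of
$$\sqrt{\pi/2}\ \mathbb E[\mathrm{sign}(2^{-i}\xi+x\cdot y)\,y]=\frac{x}{\sqrt{4^{-i}+\|x\|^2}}.$$
Before normalization, the distance from the next iterate to $q_i+x$ is therefore at most
$$\big(1-1/\sqrt{1.25}\big)\|x\|+0.04\cdot2^{-i}\le0.1\cdot2^{-i}.$$
As $\|q_i+x\|\ge1$, the index $i+1$ is good.

Let $i$ be the first index with $2^i\eta>10^{-4}$ or $i=J$. It is good, so $\angle(q_J,c)\le5\cdot2^{-i}\le5(10^4\eta+\delta)$. □

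The second lemma bounds the correlation between a nonnegative function and a halfspace. Let $B_s$ be a standard Brownian motion in a Euclidean space, $G$ a standard Gaussian vector, and $u$ a unit vector. For a measurable function $h$ with values in $[0,1]$, put $M_s(x)=\mathbb E\,h(x+\sqrt{1-s}\,G)$ and
$$\mathcal I(h)=\int_0^1(1-s)^{1/4}\ \mathbb E\,\frac{(u\cdot\nabla M_s(B_s))^2}{M_s(B_s)}\,ds.$$

**Lemma 2.** *Let $p=\mathbb E\,h(G)$. For every $b\ge0$,*
$$\mathbb E[h(G)\,\mathrm{sign}(u\cdot G-b)]\le\frac{28\sqrt{p\,\mathcal I(h)}-pb/3}{1+b}.$$

*Proof.* We may assume $p>0$ and $\mathcal E:=\mathcal I(h)/p<\infty$. Let $P$ be the law of $B$, and let $dQ=h(B_1)\,dP/p$. Put $U_s=u\cdot B_s$. The left side of the claim equals $p\,(2Q(U_1>b)-1)$.

The density process of $Q$ is $M_s(B_s)/p$. Girsanov's theorem therefore gives Föllmer's representation
$$U_s=\beta_s+\int_0^s\mu_t\,dt,\qquad \mu_t=u\cdot\nabla\log M_t(B_t),$$
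where $\beta$ is a Brownian motion under $Q$. Also $\mathbb E_Q\int_0^1(1-s)^{1/4}\mu_s^2\,ds=\mathcal E$. By Cauchy–Schwarz,
$$\mathbb E_Q\int_s^1|\mu_t|\,dt\le(1-s)^{3/8}\sqrt{4\mathcal E/3}.\tag{2}$$

Let $\Delta$ be the Kolmogorov distance between the laws of $U_1$ under $Q$ and $P$. We first show that $\Delta\le7\sqrt{\mathcal E}$. Assume $\Delta>0$ and put $s_0=1-\Delta^4$.

The bridge $U_s-sU_1$ is independent of $B_1$ and has the same law under both measures. So the two laws of $U_s$ are also within Kolmogorov distance $\Delta$.

Fix $a\in\mathbb R$ and let $W_s=(U_s-a)/\sqrt{1-s}$. We have $\mathbb E_P\varphi(W_s)=\sqrt{1-s}\,\varphi(a)$, and $\varphi$ has total variation less than one. Hence
$$\mathbb E_Q\varphi(W_s)^2\le\mathbb E_Q\varphi(W_s)\le\sqrt{1-s}+\Delta.$$
The process $\Phi(W_s)$ is a martingale under $P$. Itô's formula and Cauchy–Schwarz give
$$\begin{aligned}
\big(\mathbb E_Q\Phi(W_{s_0})-\Phi(-a)\big)^2&=\Big(\mathbb E_Q\int_0^{s_0}\frac{\varphi(W_s)\mu_s}{\sqrt{1-s}}\,ds\Big)^2\\
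&\le\mathcal E\int_0^{s_0}\frac{\sqrt{1-s}+\Delta}{(1-s)^{5/4}}\,ds\le8\mathcal E.
\end{aligned}$$
Now $\mathbb E_Q\Phi(W_{s_0})=Q(\widetilde U>a)$, where $\widetilde U=U_{s_0}+\beta_1-\beta_{s_0}$. So $\widetilde U$ is within Kolmogorov distance $\sqrt{8\mathcal E}$ of a standard normal. By (2) and Markov's inequality, $Q(|U_1-\widetilde U|>\Delta)\le\sqrt{4\mathcal E/3}$. Therefore
$$\Delta\le\sqrt{8\mathcal E}+\sqrt{4\mathcal E/3}+\varphi(0)\Delta,$$
which gives $\Delta\le7\sqrt{\mathcal E}$.

For $b\le1$, it follows that
$$2Q(U_1>b)-1\le2\Delta-(2\Phi(b)-1)\le14\sqrt{\mathcal E}-b/3.$$
For $b>1$, the event $U_1>b$ requires $\beta_1>1/2$ or $\int_0^1|\mu_t|\,dt>b/2$. Then (2) gives
$$2Q(U_1>b)-1\le5\sqrt{\mathcal E}/b-1/3.$$
In each case the bound is at most $(28\sqrt{\mathcal E}-b/3)/(1+b)$. □

The third lemma measures the progress made by one call to Scan.

**Lemma 3.** *There is an absolute constant $a_1>0$ with the following property. Let $c,v$ be unit vectors at angle $\theta\le\pi/2$, and suppose $\mathrm{err}(v)+2\delta\le\bar\nu\le1/2$. Then $z=\mathrm{Scan}(c)$ satisfies*
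$$\mathbb E\frac{(v\cdot z)^2}{\|z\|^2}\ge a_1\Big(\sin^2\theta-\sin^2(\pi\bar\nu)+\frac{\cos^2\theta}{24}\,\mathrm{err}(c)^2\Big)-C\delta.$$

*Proof.* **Step 1: averaging over cells.** For $y\in c^\perp$ and $t$ outside the first cell, let $h_t(y)$ be the mean of $f(Tc+y)$ given that $T$ lies in the cell of $t$. On the first cell, set $h_t=0$. From now on $y$ is a standard Gaussian in $c^\perp$, independent of $T$. Put $p_t=\mathbb E\,h_t(y)$ and $\eta=\mathbb E\,p_T$.

Consider a modified oracle that answers $-1$ at $tc+y$ with probability $h_t(y)$, extended to $t<0$ by symmetry. Under this oracle $c$ has error $\eta$, and $|\eta-\mathrm{err}(c)|\le\delta$. For each $y$, the sign of $v\cdot(tc+y)$ is constant on all cells except at most one. So $v$ has error at most $\mathrm{err}(v)+2\delta\le\bar\nu$. The triangle inequality gives $\eta\le\bar\nu+\theta/\pi$.

It suffices to prove the lemma with its bracket replaced by
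$$F=\sin^2\theta-\sin^2(\pi\bar\nu)+\eta^2\cos^2\theta/24.$$
If $\eta\ge\theta$, then $\sin(\pi\bar\nu)\ge2\bar\nu\ge2(1-1/\pi)\eta$, and so $F\le0$. If $\eta=0$, then $\theta\le\pi\bar\nu$, and again $F\le0$. We therefore assume $0<\eta<\theta$.

Write $v=c\cos\theta-u\sin\theta$ with a unit vector $u\perp c$, and let $\kappa=\cot\theta$. Using this $u$ in the definition of $\mathcal I$, set
$$\Gamma=\mathbb E\,\frac{\mathcal I(h_T)}{T+\eta}.$$

**Step 2: we show that $F\le C\,\Gamma\sin^2\theta$.** Let $S=\mathbb E[p_TT/(1+\kappa T)]$. The density of $T$ is less than one, so $\mathbb E[p_T;\,T>\eta/2]\ge\eta/2$. Also $\kappa\eta\le\theta\cot\theta\le1$. These facts give the first inequality in
$$\eta^2/6\le S\le2\sin^2\theta.\tag{3}$$
The second holds because $S\le\min\{1,\eta\tan\theta\}\le\min\{1,\tan^2\theta\}$.

The error of $v$ under the modified oracle is exactly
$$\theta/\pi-\mathbb E[h_T(y)\,\mathrm{sign}(u\cdot y-\kappa T)].$$
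Apply Lemma 2 for each value of $T$, then Cauchy–Schwarz and (3):
$$\frac\theta\pi-\bar\nu+\frac{\kappa S}3\le28\,\mathbb E\frac{\sqrt{p_T\,\mathcal I(h_T)}}{1+\kappa T}\le28\sqrt{\Gamma(S+\eta^2)}\le28\sqrt{7\Gamma S}.$$
With $A=\theta-\pi\bar\nu$, this implies
$$\Lambda:=\frac{(A+\kappa S)_+^2}{S}\sin^2\theta\le C\,\Gamma\sin^2\theta.$$
By (3), $F\le\sin^2\theta-\sin^2(\pi\bar\nu)+\frac14S\cos^2\theta$. We check that $F\le2\Lambda$ in three cases.

- If $A\ge0$, then (3) gives $\Lambda\ge A^2/2+A\sin2\theta+S\cos^2\theta$. Taylor's theorem gives $\sin^2\theta-\sin^2(\pi\bar\nu)\le A\sin2\theta+A^2$.
- If $-\kappa S/2\le A<0$, then $F\le\frac14S\cos^2\theta\le\Lambda$.
- If $A<-\kappa S/2$, then $F\le0$, because
$$\sin^2(\pi\bar\nu)-\sin^2\theta=\sin|A|\,\sin(\theta+\pi\bar\nu)\ge\tfrac2\pi|A|\sin\theta\cos\theta\ge\tfrac1\pi S\cos^2\theta.$$

**Step 3: one band.** Fix $s$, $x$ and the chosen cell, and let $t$ be any point of that cell. Put
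$$M=\mathbb E\,h_t(x+\sqrt{1-s}\,G),\qquad\zeta=\mathbb E[h_t(x+\sqrt{1-s}\,G)\,G].$$
Then $\zeta=\sqrt{1-s}\,\nabla_xM$. Averaging over $s$ and $x$ as drawn by Scan gives
$$\mathbb E_{s,x}\frac{(u\cdot\zeta)^2}{M}=\frac{\mathcal I(h_t)}4.\tag{4}$$

We have $L=\min\{L_0,J\}$, where $L_0$ is geometric with parameter $M$. Moreover $\mathbb E[1/L_0]=M\log(1/M)/(1-M)$, with the endpoint values given by continuity. This quantity lies between $M\log(1/M)$ and $\sqrt M$. So the acceptance probability $\alpha$ satisfies
$$\tfrac14\big(M\log(1/M)+1/J\big)\le\alpha\le\tfrac12\min\{1,\sqrt M+1/J\}.\tag{5}$$

For $M>0$ and a function $\psi$, Jensen's inequality gives
$$\mathbb E[h_t(x+\sqrt{1-s}\,G)\,\psi(G)]\le M\log\big(\mathbb E\,e^{\psi(G)}/M\big).$$
Taking $\psi$ linear yields $\|\zeta\|^2\le2M^2\log(1/M)$. Taking $\psi=\|G\|^2/4$ bounds the second moment of $\mathbf 1\{Z=-1\}G$ by $M(2d+4\log(1/M))$.

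Given acceptance, $z$ has mean $\zeta$. If $M\ge e^{-J}$, the choice $N=J(d+J)$ and (5) give
$$\mathbb E[\|z\|^2\mid\text{accept}]\le2M^2\log(1/M)+4M/J\le16M\alpha.$$
Cauchy–Schwarz then yields
$$\alpha\ \mathbb E\Big[\frac{(u\cdot z)^2}{\|z\|^2}\ \Big|\ \text{accept}\Big]\ge\frac{(u\cdot\zeta)^2}{16M}-Je^{-J}.\tag{6}$$
If $M<e^{-J}$, the bound on $\|\zeta\|$ makes the right side negative. So (6) holds for every $M$.

**Step 4: summing over bands.** Band $i$ has probability $2^{-i}$, so the mean of $M$ in that band is at most $2^i\eta$. By (5) and Jensen's inequality, the band is accepted, once reached, with probability $\omega_i/2$, where
$$\omega_i\le\min\{1,\sqrt{2^i\eta}+1/J\}.$$
The terms $\sqrt{2^i\eta}$ with $2^i\eta\le1$ sum to less than $4$. At most $\log_2^+(2^j\eta)$ other indices are smaller than $j$. Hence $\sum_{i<j}\omega_i\le5+\log_2^+(2^j\eta)$.

Let $\lambda_j$ be the probability of reaching band $j$. Since $1-\omega/2\ge2^{-\omega}$ on $[0,1]$,
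$$\lambda_j=\prod_{i<j}(1-\omega_i/2)\ge\frac1{32}\min\{1,2^{-j}/\eta\}.$$
Every $t$ in band $j$ is at least $2^{-j}$, so $2^j\lambda_j\ge1/(32(t+\eta))$ there. Combining this with (4) and (6),
$$\mathbb E\frac{(u\cdot z)^2}{\|z\|^2}\ge\sum_{j=1}^J\frac{2^j\lambda_j}{64}\,\mathbb E[\mathcal I(h_T);\,T\in\text{band }j]-J^2e^{-J}\ge2^{-11}\Gamma-C\delta.$$
Since $z\perp c$, we have $(v\cdot z)^2=(u\cdot z)^2\sin^2\theta$. Step 2 now proves the lemma. □

*Proof of Theorem 1.* Put $a_2=1/(72C_0^2)$ and $K=\lceil1/(a_1a_2)\rceil$. Localize and each of the $2K$ calls to Scan make $O(J(d+J))$ comparisons.

Let $P_k$ be the orthogonal projection onto $V_k$, and define
$$D_k=\|v^*-P_kv^*\|^2,\qquad e_k=\|\widehat w_k/r-P_kv^*\|^2.$$
Then $D_k$ is nonincreasing, and $\|\widehat w-w^*\|^2=r^2(D_K+e_K)$.

Given $V_k$, the residual $Y-P_kw^*\cdot X$ is independent of $P_kX$ and has variance $\sigma^2+r^2D_k$. Let $\ell=\dim V_k\le2K+1$ and $n'=\lfloor n/(K+1)\rfloor$. For $n\ge n_0$, the formula for the mean of an inverse Wishart matrix gives
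$$r^2\,\mathbb E[e_k\mid V_0,\dots,V_k]=\frac{\ell\,(\sigma^2+r^2D_k)}{n'-\ell-1}\le C\,\frac{\sigma^2+r^2D_0}n.\tag{7}$$

By (7), the failure event of Lemma 1 contributes at most $C\delta(r^2+\sigma^2/n)$ to the MSE. From now on we condition on a successful run of Localize. Then $D_0\le C(\nu^2+\delta^2)$, so
$$\mathbb E\,e_k\le C\gamma,\qquad\text{where }\gamma=\frac{\sigma^2/r^2+\nu^2}n+\delta.$$
It remains to show that $\mathbb E D_K\le\sin^2(\pi\nu)+C\gamma$. Let $\bar\nu=\nu+2\delta$. If $\bar\nu>1/2$, this follows from $D_K\le1\le\sin^2(\pi\nu)+2\pi\delta$. So assume $\bar\nu\le1/2$.

In round $k$, let $c\in\{c_k,-c_k\}$ make an angle $\theta\le\pi/2$ with $v^*$, and let $z=\mathrm{Scan}(c)$. The projection of $P_kv^*$ onto the line through $c$ is $c\cos\theta$. That line contains $\widehat w_k/r$, so $\|P_kv^*-c\cos\theta\|^2\le e_k$. Since $c$ and $z$ are orthogonal and lie in $V_{k+1}$,
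$$D_k\le\sin^2\theta\le D_k+e_k,\qquad D_{k+1}\le\sin^2\theta-\frac{(v^*\cdot z)^2}{\|z\|^2}.\tag{8}$$
Next, $\sqrt{D_0-D_k}$ is the distance from $P_kv^*$ to $V_0$. It is at most $\sqrt{e_k}+\cos\theta\,\sin\angle(c,\bar c)$. By Lemma 1,
$$D_0-D_k\le3e_k+3C_0^2\cos^2\theta\ \mathrm{err}(c)^2+3C_0^2\delta^2.\tag{9}$$

Let $x_k=\mathbb ED_k-\sin^2(\pi\bar\nu)$. Apply Lemma 3 conditionally on the past, and use (8) and (9). This gives
$$x_{k+1}\le x_k-a_1\big(x_k+a_2(x_0-x_k)\big)+C\gamma.$$
Suppose $x_K>0$. Then every $x_k$ is positive, so $x_{k+1}\le x_k-a_1a_2x_0+C\gamma$. Summing over $k<K$ gives $x_K\le CK\gamma$. The same bound is trivial if $x_K\le0$. Finally, $\sin^2(\pi\bar\nu)\le\sin^2(\pi\nu)+2\pi\delta$, which completes the proof. □

### B. Proof of Theorem 2

*Proof.* (a) Fix a unit vector $c$, and let the oracle rank by $c\cdot x$. Draw $u$ uniformly from the unit sphere of $c^\perp$, and set
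$$w^*=R\big(c\cos(\pi\nu)+u\sin(\pi\nu)\big).$$
The oracle has error exactly $\nu$, and its answers do not depend on $u$.

Each label reveals at most one linear measurement of $u$. By Gram–Schmidt, and by granting a new measurement in place of each redundant one, we may assume that the measured directions are orthonormal in $c^\perp$. Let $u_i$ be the component of $u$ orthogonal to the first $i$ of them.

By induction, given the first $i$ labels, $u_i$ is uniform on a centered sphere in a space of dimension $d-1-i$. Hence
$$\mathbb E\|u_{i+1}\|^2=\Big(1-\frac1{d-1-i}\Big)\mathbb E\|u_i\|^2,$$
and $\mathbb E\|u_n\|^2=1-n/(d-1)$. Since $u_n$ has conditional mean zero, the Bayes risk is at least $R^2\sin^2(\pi\nu)\,\mathbb E\|u_n\|^2$.

(b) We use a perfect oracle and bound the two terms separately. Let $h=\min\{R/2,\sigma/\sqrt n\}$. The vectors $Rc$ and $(R-h)c$ give the same comparisons, and the KL divergence between their label distributions is $nh^2/(2\sigma^2)\le1/2$. Le Cam's two-point bound, used as in [15], gives a risk of at least $h^2/C$.

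For the second term, draw $w^*$ uniformly from the ball of radius $R$. The mutual information between $w^*$ and all observations is
$$I\le m\log2+\tfrac n2\log(1+R^2/\sigma^2).$$
The ball contains a cube of side $2R/\sqrt d$, so $w^*$ has differential entropy at least $\frac d2\log(4R^2/d)$. If an estimator has Bayes risk $\mathcal B$, the conditional entropy of $w^*$ is at most $\frac d2\log(2\pi e\mathcal B/d)$. Hence $\mathcal B\ge\frac2{\pi e}R^2e^{-2I/d}$. □

### C. Proof of Theorem 3

*Proof.* Take unit vectors $v_1,v_2,v_3$ with pairwise angles $2\pi\nu$. Let the oracle return the majority vote of their three rankings. Two rankings disagree exactly when one of the two is outvoted, so $\mathrm{err}(v_i)+\mathrm{err}(v_j)=2\nu$ for $i\ne j$. Thus each $v_i$ has error $\nu$, and the same oracle is admissible for all three targets $w^*=Rv_i$.

The estimated unit direction $\widehat v$ has the same law for each target. The largest eigenvalue of the Gram matrix of the $v_i$ is $1+2\cos(2\pi\nu)=3-4\sin^2(\pi\nu)$. Therefore
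$$\frac13\sum_{i=1}^3\big(1-(\widehat v\cdot v_i)^2\big)\ge\frac43\sin^2(\pi\nu).$$
Every multiple of $\widehat v$ has squared distance at least $R^2(1-(\widehat v\cdot v_i)^2)$ from $Rv_i$. Taking expectations proves the claim. □

### D. Proof of Theorem 4

*Proof.* Since $m/d\to\infty$, we can take $J\to\infty$ in Theorem 1. The case $\rho=0$ then follows from Theorems 1 and 2(a). For $\rho>0$ we use the following result, rescaled to noise variance $\sigma^2$.

**Theorem 5** ([8, Corollaries 2 and 3]). *Consider linear regression from labels alone, with $\mathcal N(0,I_d)$ features and $\mathcal N(0,\sigma^2)$ noise. Let $n,d\to\infty$ with $n/d\to\rho\in(0,\infty)$. The minimax risk over the sphere of fixed radius $\tau>0$ converges to the positive solution of $1/\mathcal R=1/\tau^2+\rho/(\sigma^2+\mathcal R)$. On that sphere, the risk of ridge regression with penalty $d\sigma^2/\tau^2$ has the same limit.*

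Put $\tau=R\sin(\pi\nu)$. In the construction for Theorem 2(a), the comparisons are uninformative and the component of $w^*$ along $c$ is known. What remains is regression over a sphere of radius $\tau$ in dimension $d-1$. Theorem 5 gives $\liminf\mathcal M\ge\mathcal R$.

For the upper bound, run Algorithm 1 with $\lceil\sqrt n\rceil$ labels. Its output satisfies $\mathbb E\|\widehat w-w^*\|^2\le\tau^2+o(1)$, uniformly over targets and oracles. Apply the ridge estimator of Theorem 5 to the residuals $Y-\widehat w\cdot X$ of the remaining labels, and add the result to $\widehat w$.

By rotation invariance, the conditional risk given $\widehat w$ has the form $A\|w^*-\widehat w\|^2+B$. The coefficients are deterministic, and $0\le A\le1$ because the ridge bias operator is a contraction. The total risk is therefore at most $A\tau^2+B+o(1)$, which converges to $\mathcal R$ by Theorem 5. □
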